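# A single-exponential algorithm to make a tree 2-connected at minimum cost using up-links to several roots

Claude

*Autonomous unpublished manuscript*

***Abstract.*** *In the node-connectivity tree augmentation problem, a tree must be made 2-connected by buying a cheapest subset of given links with nonnegative rational costs. The problem is NP-hard, but it is easy if, for some root, every link is an up-link, that is, joins a node to an ancestor. We ask what happens with several roots. If there are $k$ nodes such that each link is an up-link for at least one of them, we find an optimal solution in deterministic time $2^{O(k)}N^{O(1)}$, where $N$ is the input size. The roots need not be given. In particular, the problem is fixed-parameter tractable in the vertex cover number of the links. If $\lambda$ roots suffice for the links whose tree paths contain any one node, the problem can be solved in time $N^{O(\lambda)}$, but it is W[2]-hard with respect to $\lambda$. Under the Exponential Time Hypothesis, the exponents $O(k)$ and $O(\lambda)$ are optimal up to constant factors. These results also hold for edge-connectivity.*

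## 1. Introduction

Tree augmentation is a basic problem of network design that goes back to [Eswaran and Tarjan 1976]. An instance $(T,L,c)$ consists of a tree $T=(V,E)$ with $n\ge 3$ nodes, a set $L$ of further edges, called *links*, and costs $c\in\mathbb{Q}^L_{\ge0}$. In NC-WTAP we look for a cheapest $F\subseteq L$ for which $T+F$ is 2-connected. In WTAP we ask for 2-edge-connectivity instead. Both problems are NP-hard [Frederickson and Ja'Ja' 1981]. We write $N$ for the input size and $P_\ell$ for the path of $T$ between the ends of a link $\ell$.

Two kinds of exact algorithms are relevant here. The first kind restricts the links. A link $uv$ is an *up-link for* a node $r$ if $v$ lies on the $ur$-path of $T$ or $u$ lies on the $vr$-path. When all links are up-links for the same root, [Azevedo and Wakabayashi] give an integral linear formulation for NC-WTAP and an $O(|V|+|L|\log|L|)$ algorithm. WTAP remains polynomial if links passing through that root are also allowed [Fiorini et al. 2018].

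The second kind needs a small solution. Augmenting a tree with $p$ links is fixed-parameter tractable [Marx and Végh 2015], and can be done in time $9^pN^{O(1)}$ [Basavaraju et al. 2014, Nutov 2024]. Reductions to Steiner tree give time $3^tN^{O(1)}$ for trees with $t$ leaves; see [Cecchetto et al. 2021] for WTAP, and [Nutov 2021, Angelidakis et al. 2023] for the reduction from NC-WTAP. Recently, [Korhonen and Thorup 2026] and [Koana and Kumabe 2026] treated arbitrary input graphs, again with parameter $p$.

We study a parameter that joins the two kinds. A set $R\subseteq V$ is a *root set* for $L'\subseteq L$ if each link of $L'$ is an up-link for some node of $R$. The **root number** $k$ of an instance is the least size of a root set for $L$. The **local root number** $\lambda\le k$ is the least integer such that, for each node $w$, the links $\ell$ with $w\in V(P_\ell)$ have a root set of size at most $\lambda$. We are not aware of earlier work on either parameter.

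The leaves form a root set, so $k\le t\le 2p$. Every vertex cover of the graph $(V,L)$ is also a root set. So is any node $r$ together with a vertex cover of the links that are not up-links for $r$. On the other hand, $t$, $p$ and the vertex cover number are all unbounded already for $k=1$.

We solve NC-WTAP and WTAP in time $2^{O(k)}N^{O(1)}$ (Theorem 1) and in time $N^{O(\lambda)}$ (Theorem 2). Thus both problems are polynomial when $O(\log n)$ roots suffice. We also prove W[2]-hardness for $\lambda$, and matching lower bounds under the Exponential Time Hypothesis, ETH (Theorem 3). The constants in our exponents are large, so on one-root instances, and as a function of the number of leaves, the algorithms cited above remain faster.

## 2. A reformulation for NC-WTAP with several roots

We assume throughout that the instance is feasible. A node of a subtree is *inner* if it has degree at least two in that subtree.

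Let $\mathcal A$ be a family of subtrees of $T$. Consider the finest equivalence relation on $E$ in which the edges of each member of $\mathcal A$ are equivalent. We say that $\mathcal A$ *ties* a set of edges if the set lies in one class. For a node $w$, let $G_w(\mathcal A)$ be the graph whose vertices are the edges of $T$ at $w$, two being adjacent if some member contains both. For $F\subseteq L$, we apply these terms to $\{P_\ell:\ell\in F\}$. The next lemma is essentially the observation behind the Steiner tree reductions.

**Lemma 1.** *Two edges at $w$ are tied by $\mathcal A$ if and only if they lie in one component of $G_w(\mathcal A)$. Moreover, the following are equivalent: $T+F$ is 2-connected; every $G_w(F)$ is connected; $F$ ties $E$.*

*Proof.* Map each edge of $T$ to the edge at $w$ that begins its branch. A subtree with edges in two branches contains both corresponding edges at $w$. Hence a chain of members, consecutive ones sharing an edge, gives a walk in $G_w(\mathcal A)$. The converse is clear. For the second assertion, note that $G_w(F)$ records which components of $T-w$ are joined by links of $F$. ∎

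We can *exempt* a set of nodes, so that they no longer impose a condition. Root $T$ at a leaf and, for each exempt non-leaf node $w$, add zero-cost links from the children of $w$ to its parent. These links make $G_w$ connected and affect no other $G_u$. They raise $k$ and $\lambda$ by at most one. If we subdivide every edge of $T$ and exempt the original nodes, the remaining condition is that every original edge lies on the path of a chosen link. Therefore:

$$\text{WTAP reduces to NC-WTAP, increasing } k \text{ and } \lambda \text{ by at most one.}\tag{1}$$

Applying this reduction to a star with three leaves, pairwise joined by unit-cost links, gives an instance with two roots and optimum $2$. The partition relaxation $\mathrm{LP}_{\mathrm{NC}}$ in [Azevedo and Wakabayashi] is satisfied by value $1/2$ on these links and $1$ on the zero-cost links, at cost $3/2$. So integrality does not extend to two roots.

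**Lemma 2.** *A root set of size at most $2k$ can be found in polynomial time.*

*Proof.* The nodes for which $\ell=uv$ is an up-link are those of the two components of $T-E(P_\ell)$ that contain $u$ and $v$. Minimize $z(V)$ over $z\in\mathbb{Q}^V_{\ge0}$, requiring that the two components of each link have total weight at least $1$. Then $z(V)\le k$. For each link, keep a component of weight at least $1/2$.

For subtrees of a tree, the bottom-up greedy algorithm finds a set $R$ meeting all of them, together with $|R|$ pairwise disjoint ones. Applied to the kept components, it gives a root set with $|R|/2\le z(V)$. ∎

Fix such a root set $R$, adding a node if necessary so that $|R|\ge2$. Let $S$ be the smallest subtree containing $R$, and let $H:=E-E(S)$ be the set of *hanging edges*.

Direct each path $P_\ell$ towards a node of $R$ for which $\ell$ is an up-link. Then $P_\ell$ first climbs towards $S$ along hanging edges, and then follows a path $Q_\ell$ in $S$, its *trace*. Either part may be empty. Let $L_S$ be the set of links whose trace has an edge. For $\ell\in L_S$, the first node of $Q_\ell$ is the *anchor* of $\ell$, and the last node is its *head*.

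For $\ell\in L$, let $H_\ell$ be the set of hanging edges of $P_\ell$ other than the last edge of $P_\ell$, and let $H(F):=\bigcup_{\ell\in F}H_\ell$. Call $F\subseteq L_S$ a *core* if it ties $E(S)$. Then, for every $F\subseteq L$,

$$T+F\text{ is 2-connected}\iff H(F)=H\text{ and }F\cap L_S\text{ is a core.}\tag{2}$$

Indeed, suppose that all $G_w(F)$ are connected. If $w$ is the end of $e\in H$ nearer to $S$, then $e$ has a neighbor in $G_w(F)$, so $e\in H(F)$. Links outside $L_S$ have no inner node in $S$, so $F\cap L_S$ is a core. Conversely, each edge of $H(F)$ is tied to an edge that is nearer to $S$ or in $S$. Hence the right side of (2) implies that $F$ ties $E$.

We now eliminate the links outside $L_S$, using a dual form of the recurrence of [Azevedo and Wakabayashi]. For $e\in H_\ell$, let $H_\ell^{<e}$ be the set of edges preceding $e$ on $P_\ell$. Processing $H$ from the leaves towards $S$, define

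$$y(e):=\min\{c(\ell)-y(H_\ell^{<e}) : \ell\in L,\ e\in H_\ell\}.\tag{3}$$

Thus $y(H_\ell^{<e}+e)\le c(\ell)$ whenever $e\in H_\ell$. It follows that every term in (3) is nonnegative, so $y\ge0$, and that $y(H_\ell)\le c(\ell)$ for every link. For $F\subseteq L_S$, put $\kappa(F):=c(F)-y(H(F))$.

**Lemma 3.** *The optimum of NC-WTAP equals $y(H)+\min\{\kappa(F_0):F_0\text{ is a core}\}$. A minimizing core can be extended to an optimal solution in polynomial time.*

*Proof.* Let $F$ be feasible and $F_0=F\cap L_S$. By (2), $F_0$ is a core, and the sets $H_\ell$ with $\ell\in F-F_0$ cover $H-H(F_0)$. Hence $c(F-F_0)\ge y(H-H(F_0))$, that is, $c(F)\ge y(H)+\kappa(F_0)$.

Conversely, let $F_0$ be a core and $K:=H(F_0)$. With each of its edges, $K$ contains all edges between that edge and $S$. While $K\ne H$, take $e\in H-K$ nearest to $S$, buy a link $\ell$ attaining (3), and add $H_\ell^{<e}+e$ to $K$. These edges are new, their $y$-weight is exactly $c(\ell)$, and the property of $K$ is preserved. By (2), we end with a feasible solution of cost at most $y(H)+\kappa(F_0)$. ∎

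The function $\kappa$ is not additive, since links may share hanging edges. We handle this by ordering the links.

A *corner* is a node of $S$ whose degree in $S$ is not two. The corners cut $S$ into paths, called *segments*. A *region* is either a set consisting of one corner, or the set $\operatorname{int}(\sigma)$ of inner nodes of a segment $\sigma$, if this set is nonempty. The regions partition $V(S)$. Since the leaves of $S$ belong to $R$, there are $O(k)$ segments and regions.

Let $L_\rho$ be the set of links of $L_S$ anchored in region $\rho$. Sort $L_\rho$ by the position of the anchor along $\rho$. Sort links with the same anchor by their first nodes, in a preorder of the tree hanging from that anchor. Then, for each $e\in H$, the links of $L_S$ containing $e$ have the same anchor and are consecutive.

Let $\bot$ be a symbol preceding all links, with $H_\bot=\varnothing$. For $\ell\in L_\rho$ and $\ell'\in L_\rho+\bot$ with $\ell'<\ell$, define

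$$b(\ell',\ell):=c(\ell)-y(H_\ell-H_{\ell'})\ge0,\qquad Q(\ell',\ell):=\begin{cases}Q_{\ell'}\cup Q_\ell&\text{if }H_{\ell'}\cap H_\ell\ne\varnothing,\\ Q_\ell&\text{otherwise.}\end{cases}$$

For $F\subseteq L_S$ and $\ell\in F\cap L_\rho$, let $\ell^-$ be the predecessor of $\ell$ in $(F\cap L_\rho)+\bot$. Let $\mathcal Q(F):=\{Q(\ell^-,\ell):\ell\in F\}$, a family of subtrees of $S$.

**Lemma 4.** *For $F\subseteq L_S$, we have $\kappa(F)=\sum_{\ell\in F}b(\ell^-,\ell)$. Moreover, $F$ is a core if and only if $\mathcal Q(F)$ ties $E(S)$.*

*Proof.* An edge $e\in H(F)$ lies in $H_\ell-H_{\ell^-}$ exactly when $\ell$ is the first link of $F$ containing $e$. This gives the formula.

The edges of each $Q(\ell^-,\ell)$ are tied by $F$. Conversely, if two links of $F$ share an edge, then $\mathcal Q(F)$ ties the union of their traces. This is clear if the edge is in $S$. If it is a hanging edge, then all links of $F$ between the two contain it, so their traces are tied one after another. ∎

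## 3. A single-exponential algorithm for NC-WTAP with several roots

We find a core of minimum $\kappa$ by dynamic programming over sets of regions. Recording how far the chosen links reach into every segment would take $n^{O(k)}$ states. We show that, if the regions are combined in the right order, six such positions suffice at any time. A related table, indexed by sets of paths and an interval of uncovered nodes, is used by [Koana and Kumabe 2026] to augment a forest of few paths.

We try every set $C$ of segments, meant to be those contained in the trace of a single chosen link. The other segments are *open*. A *request* is a subpath of an open segment $\sigma$ that has at least one edge and contains exactly one end of $\sigma$. There are at most $2n$ requests.

Let $U$ consist of all segments and one extra element $\sigma^*$ for each $\sigma\in C$. Define

$$U(\ell',\ell):=\{\sigma:\sigma\text{ shares an edge with }Q(\ell',\ell)\}\cup\{\sigma^*:\sigma\in C,\ \sigma\subseteq Q_\ell\}.$$

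A *finished state* is a triple $(X,D,Z)$, where $X$ is a nonempty set of regions and $D,Z$ are sets of requests with $|D|+|Z|\le6$. The requests in $D$ still have to be contained in chosen traces, and those in $Z$ are known to be.

An *active state* $(X,D,Z;\rho,\ell,W)$ also records a region $\rho\in X$ being scanned, the last chosen link $\ell\in L_\rho+\bot$, and a set $W\subseteq\rho$ of nodes that still have to become inner nodes. We require $W$ to be a union of at most two intervals of $\rho$.

States are derived by the following rules, each applicable whenever its result is a state.

i) *Start.* If $\rho=\operatorname{int}(\sigma)$ with $\sigma$ open, choose a set $D$ of at most two requests in $\sigma$, and let $W$ be the set of nodes of $\rho$ that are inner in neither. For any other region, let $D=W=\varnothing$. Derive $(\{\rho\},D,\varnothing;\rho,\bot,W)$.

ii) *Add a link.* From $(X,D,Z;\rho,\ell',W)$, derive $(X,D,Z';\rho,\ell,W')$. Here $\ell\in L_\rho$ and $\ell>\ell'$; every node of $W-W'$ is inner in $Q(\ell',\ell)$; and either $Z'=Z$, or $Z'=Z+q$ for a request $q\subseteq Q_\ell$. This step has weight $b(\ell',\ell)$ and *uses* the set $U(\ell',\ell)$.

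iii) *Finish.* From $(X,D,Z;\rho,\ell,\varnothing)$, derive $(X,D,Z)$.

iv) *Merge.* Take a state with first entries $(X,D,Z)$ and a finished state $(X',D',Z')$ with $X\cap X'=\varnothing$. Derive the state with first entries
$$\big(X\cup X',\ (D\cup D')-(Z\cup Z'),\ (Z\cup Z')-(D\cup D')\big),$$
keeping the last three entries of the first state if it is active.

A *derivation* is a tree of rule applications. Its *weight* is the sum of the weights of its steps of type (ii). Its *partition* is the finest partition of $U$ in which each used set lies in one class. A derivation is *successful* if it derives the finished state $(\{\text{all regions}\},\varnothing,\varnothing)$ and its partition is $\{U\}$.

**Lemma 5.** *The links added in a successful derivation form a core $F$, and its weight is $\kappa(F)$.*

*Proof.* Merged sets are disjoint, so each region is scanned exactly once. Hence $\ell'=\ell^-$ in each step (ii), and the weight is $\kappa(F)$ by Lemma 4.

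A request leaves $D$ only if it has been put in some set $Z$, so every request chosen in (i) lies in the trace of a link of $F$. Each scan ends with $W=\varnothing$. Therefore every inner node of an open segment is inner in a member of $\mathcal Q(F)$, and the edges of that segment are tied. For $\sigma\in C$, the element $\sigma^*$ belongs to a used set, so $\sigma$ lies in one trace and its edges are tied too.

Each used set containing $\sigma^*$ also contains $\sigma$. So the used sets still connect all segments after the extra elements are deleted. Thus $\mathcal Q(F)$ ties $E(S)$, and Lemma 4 applies. ∎

For the converse, fix a core $F$, and let $C$ be the set of segments contained in the trace of a link of $F$. We define a digraph $\Gamma$ on the regions.

For each open segment $\sigma$ and each end $x$ of $\sigma$, consider the links of $F$ that are anchored outside $\operatorname{int}(\sigma)$ and whose trace contains the edge of $\sigma$ at $x$. If there are any, select one, $\ell$, with $Q_\ell\cap\sigma$ longest. Since $\sigma$ is open, $Q_\ell\cap\sigma$ is a request and the head of $\ell$ lies in $\operatorname{int}(\sigma)$. Add an arc from the region of the anchor of $\ell$ to $\operatorname{int}(\sigma)$, with *label* $Q_\ell\cap\sigma$.

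Distinct arcs have distinct links and distinct labels. There are no loops, and at most two arcs enter any region. Connectivity in $\Gamma$ will refer to the underlying undirected multigraph. Call a nonempty set $X$ of regions *good* if $\Gamma[X]$ is connected and the rest of its component of $\Gamma$ is connected or empty.

**Lemma 6.** *Every cycle of the underlying multigraph of $\Gamma$ is a directed cycle. Consequently, at most one arc enters a good set, and at most one arc leaves it.*

*Proof.* Suppose that two arcs enter $\rho=\operatorname{int}(\sigma)$. They were selected for different ends of $\sigma$, so they come from different components of $S-\rho$. No arc avoiding $\rho$ joins regions in these two components, because the trace of its link would contain the open segment $\sigma$. Hence no cycle contains both arcs. So, within any cycle, each vertex has in-degree at most one, and the cycle is directed.

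Any two arcs between a good set and its complement lie on a cycle that has no other such arc. This cycle is directed, so one of the two arcs enters the set and the other leaves it. ∎

**Lemma 7.** *For this choice of $C$, there is a successful derivation that adds exactly the links of $F$.*

*Proof.* We first find the sets $W$ for each scan, and then the order of the merges.

*The scans.* If $\rho$ is not the interior of an open segment, we keep $W=\varnothing$. Otherwise, let $\rho=\operatorname{int}(\sigma)$ and number its nodes $1,2,\dots$ in order. Start with $D$ equal to the set of labels of the arcs entering $\rho$. The resulting set $W_0$ is an interval.

Let $\ell_1<\dots<\ell_s$ be the links of $F\cap L_\rho$, with anchors $a_1\le\dots\le a_s$, and put $a_0:=1$. Let $I_i$ be the set of nodes of $\rho$ that are inner in $Q(\ell_i^-,\ell_i)$. It has the form $\{j\in\rho:\alpha_i<j<\beta_i\}$ with $\alpha_i\le a_i\le\beta_i$. We claim that

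$$W_0\subseteq I_1\cup\dots\cup I_s.\tag{4}$$

Each $j\in\rho$ has degree two in $S$, so by Lemmas 1 and 4 it is inner in some $Q(\ell^-,\ell)$. Suppose that $\ell\notin L_\rho$. The one or two traces forming $Q(\ell^-,\ell)$ start at the same node outside $\rho$. So one of them enters $\sigma$ through an end $x$ and has $j$ as an inner node. Then $j$ is inner in the label selected for $\sigma$ and $x$, and $j\notin W_0$. This proves (4).

For $0\le i\le s$, put

$$W_i:=\{j<a_i: j\in I_{i+1}\cup\dots\cup I_s\}\ \cup\ \{j\ge a_i: j\in W_0-(I_1\cup\dots\cup I_i)\},$$

which agrees with $W_0$ for $i=0$. The first part is empty or an interval ending at $a_i-1$. Apart from possibly $a_i$, the second part is an interval. So $W_i$ is a union of at most two intervals.

By (4), $W_s=\varnothing$, and every $j\in W_{i-1}-I_i$ lies in $I_{i+1}\cup\dots\cup I_s$. Such a node $j$ belongs to the first part of $W_i$ if $j<a_i$, and to the second part otherwise. Thus these sets satisfy rule (ii).

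*The merges.* For a set $X$ of regions, let $\operatorname{st}(X):=(X,D_X,Z_X)$, where $D_X$ and $Z_X$ are the labels of the arcs entering and leaving $X$. Since labels are distinct, the formula in (iv) turns $\operatorname{st}(X)$ and $\operatorname{st}(X')$ into $\operatorname{st}(X\cup X')$. We show by induction on $|X|$ that, for every good $X$, there is a derivation of $\operatorname{st}(X)$ adding exactly the links of $F$ anchored in the regions of $X$.

If some arc enters or leaves $X$, let $\rho$ be its end in $X$. Otherwise, take any $\rho\in X$. Every component $K$ of $\Gamma[X-\rho]$ is then good, so $\operatorname{st}(K)$ has the required derivation. Call $K$ *simple* if no arc leaves it. By Lemma 6, a simple component is entered by exactly one arc, which comes from $\rho$.

At most three arcs leave $\rho$ without entering a simple component. Indeed, each component is entered by at most one arc. At most two components send an arc to $\rho$. Every other non-simple component sends an arc out of $X$. Since at most one arc leaves $X$, these last components and the arcs from $\rho$ out of $X$ number at most one in total.

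Now scan $\rho$ as above. When the link of an arc is added, put the label of that arc in $Z$. If the arc enters a simple component $K$, merge with $\operatorname{st}(K)$ at once, which removes the label. Throughout the scan, $|D|\le2$ and $|Z|\le4$. Finishing gives $\operatorname{st}(X_0)$, where $X_0$ consists of $\rho$ and the simple components.

Merge the other components one at a time. At most two arcs enter or leave each of them, and at least one of these is incident with $\rho$. So $|D|+|Z|$ does not increase, and we obtain $\operatorname{st}(X)$. This completes the induction.

Each component $Y$ of $\Gamma$ is good, and $\operatorname{st}(Y)=(Y,\varnothing,\varnothing)$. Merge all these states. The used sets connect the segments because $\mathcal Q(F)$ ties $E(S)$, and they join each $\sigma^*$ to $\sigma$ by the choice of $C$. So the derivation is successful. ∎

Storing one derivation for each partition of $U$ would cost a factor $k^{O(k)}$. We avoid this with the rank-based method. Write $\pi\vee\pi'$ for the finest common coarsening of two partitions.

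**Lemma 8** ([Bodlaender et al. 2015], Theorem 3.7 in the arXiv version)**.** *Given a list $A$ of partitions of $U$ with nonnegative integer weights, one can find, in $|A|\,2^{O(|U|)}$ operations, a sublist $A'$ of size at most $2^{|U|}$ with the following property. For every partition $\pi'$ of $U$, the least weight of a member $\pi$ with $\pi\vee\pi'=\{U\}$ is the same in $A'$ as in $A$.*

We scale the weights $b$ to integers. Order the states by $|X|$. For equal $|X|$, put the active states first, in increasing order of their last link. Every rule then derives a state from earlier ones (see Algorithm 1).

**Algorithm 1:** Algorithm for NC-WTAP with several roots

```
Input:  A feasible NC-WTAP instance (T, L, c).
Output: An optimal solution.
compute R by Lemma 2, then S, y and the ordered sets L_ρ
for each set C of segments do
    for each state s, in order, do
        A(s) ← derivations of s obtained by applying one rule
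               to stored derivations of earlier states
        shrink A(s) by Lemma 8 and store it
    record a lightest stored successful derivation, if there is one
F0 ← links added in a lightest recorded derivation
return the extension of F0 given by Lemma 3
```

**Theorem 1.** *NC-WTAP and WTAP can be solved deterministically in time $2^{O(k)}N^{O(1)}$, where $k$ is the root number. No root set has to be given.*

*Proof.* By (1), it suffices to treat NC-WTAP. Fix $C$. Say that a derivation with partition $\pi$ *completes* $\pi'$ if $\pi\vee\pi'=\{U\}$. We claim that if some derivation of a state completes $\pi'$, then so does a stored derivation of that state with no larger weight.

Use induction on the order of the states. The last rule of the derivation has at most two premises. Replace their derivations by stored ones, one at a time. Each time, apply the induction hypothesis to the common coarsening of $\pi'$ with the partition generated by the rest of the derivation. The result is in the list before it is shrunk, and Lemma 8 proves the claim.

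Taking $\pi'$ to be the partition into singletons, we see that a lightest successful derivation is found whenever a successful one exists. By Lemmas 5 and 7, $F_0$ is a core of minimum $\kappa$. By Lemma 3, the output is optimal.

There are $2^{O(k)}$ choices of $C$ and of $X$, and $n^{O(1)}$ choices for the other entries of a state. Each state stores at most $2^{|U|}=2^{O(k)}$ derivations, each of polynomial size. Since a rule has at most two premises, the time bound follows. ∎

**Corollary 1.** *Let $G$ be a connected graph with at least three nodes, and let $L$ be a set of links with nonnegative rational costs that has a vertex cover of size $\tau$. A cheapest subset of $L$ making $G$ 2-connected, if one exists, can be found in time $2^{O(\tau)}N^{O(1)}$.*

*Proof.* Assume that $G$ has a cut node, and pass to its block-cut tree. Map each cut node to itself and every other node to its block, and discard links whose new path has no inner node. For a cut node $w$, the components left by deleting $w$ correspond in the graph and in the tree. So exempting the block nodes gives an equivalent instance of NC-WTAP. The image of the vertex cover, together with one leaf, is a root set. ∎

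## 4. An algorithm for NC-WTAP with locally few roots

We now let the roots depend on the node. We shorten links and enumerate the few that cross each edge. This follows the dynamic programs for thin solutions of [Traub and Zenklusen 2021] and for bounded visible width of [Neuwohner et al. 2025]. Here, however, a solution may need arbitrarily many links through one node.

For each link $\ell$ and each subpath of $P_\ell$ with at least two edges, add a link of cost $c(\ell)$ between the ends of the subpath. Keep only the cheapest of parallel links. This changes neither the optimum nor $\lambda$.

Let $F$ be an optimal solution minimizing $\sum_{\ell\in F}|E(P_\ell)|$. Fix a non-leaf node $w$, and regard $G_w(F)$ as a multigraph whose edges are the links of $F$ with inner node $w$. Direct each of these links towards one of at most $\lambda$ roots for which it is an up-link. It reaches $w$ by its *entry edge* and leaves by its *exit edge*. The set $B$ of exit edges has size at most $\lambda$.

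Call such a link *far* if its exit edge is not its last edge. Call it *pendant* if it is not far and its entry edge is outside $B$ and has degree one in $G_w(F)$.

**Lemma 9.** *Fewer than $4\lambda$ links of $G_w(F)$ are not pendant.*

*Proof.* Suppose that two far links have the same root. After $w$, both follow the path to that root. Cut the one that stops no later just after the exit edge. All edges remain tied, contradicting the choice of $F$. So at most $\lambda$ links are far.

Every other link is a bridge of $G_w(F)$. Otherwise we could drop its last edge, or delete it if it has only two edges. This would keep $G_w$ connected and change no other $G_u$.

Delete the pendant links and their entry edges from $G_w(F)$. Among the remaining vertices outside $B$, at most $\lambda$ are incident with a far link. Each of the others, say $s$ in number, is joined to $B$ by at least two bridges. The bridges form a forest, so $2s<s+\lambda$. Thus fewer than $3\lambda$ vertices remain, and hence fewer than $3\lambda$ bridges. ∎

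**Theorem 2.** *NC-WTAP and WTAP can be solved in time $N^{O(\lambda)}$, where $\lambda$ is the local root number.*

*Proof.* By (1), we treat NC-WTAP. Compute $\lambda$ by enumeration. Root $T$ at a leaf $r$ with neighbor $r^+$, and let $e_w$ be the edge from $w\neq r$ to its parent. For a link set $J$, let $J^w$ be the set of links of $J$ whose path contains $e_w$, but not as an end edge.

For a leaf $w\ne r$, put $M(w,\varnothing):=0$. For a non-leaf $w$ and a set $I$ of at most $4\lambda$ links, put

$$M(w,I):=\min_K\Big\{c(K-I)+\sum_{u:\,e_u\in V(K)}M(u,K^u)+\sum_{u:\,e_u\notin V(K)}\min_\ell\big[c(\ell)+M(u,\{\ell\}^u)\big]\Big\}.\tag{5}$$

Here $K$ ranges over sets of at most $4\lambda$ links with inner node $w$ such that $K^w=I$ and $K$ forms a connected subgraph of $G_w(L)$ whose vertex set $V(K)$ contains $e_w$. The node $u$ ranges over the children of $w$. The link $\ell$ ranges over those joining $e_u$ to $V(K)$ in $G_w(L)$. An empty minimum is $\infty$. The table can be filled in time $N^{O(\lambda)}$.

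Unfolding $M(r^+,\varnothing)$ gives links that make every $G_w$ connected. Each is paid for at least once, since the links of $I$ were already chosen at the parent of $w$. So $M(r^+,\varnothing)$ is at least the optimum.

Conversely, at each non-leaf $w$, let $K$ consist of the non-pendant links of $G_w(F)$ and one link of $G_w(F)$ incident with $e_w$. By Lemma 9, $|K|\le4\lambda$. Also, $K$ is connected and $B+e_w\subseteq V(K)$. Every other link of $G_w(F)$ enters $w$ by its own edge $e_u\notin V(K)$ and ends with an edge of $B$. Use it as $\ell$ in (5).

With these choices, $K^w=F^w$, and the second argument at each child $u$ is $F^u$. Each link of $F$ is paid for exactly once, at its inner node nearest to $r$. Hence $M(r^+,\varnothing)\le c(F)$. ∎

## 5. Lower bounds

**Theorem 3.** *The following statements hold for both NC-WTAP and WTAP.*

*(a) The problem is W[2]-hard with respect to $\lambda$, even with polynomially bounded integer costs. Unless ETH fails, it cannot be solved in time $f(\lambda)N^{o(\lambda)}$ for any computable $f$.*

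*(b) Unless ETH fails, it cannot be solved in time $2^{o(k)}N^{O(1)}$.*

*Proof.* By (1), it suffices to treat WTAP, where a link set is feasible exactly when its paths cover $E$.

(a) In Hitting Set, we are given $A_1,\dots,A_m\subseteq[p]$ and an integer $d\le p$, and we ask for at most $d$ elements meeting every set. This problem is W[2]-hard for $d$ and, under ETH, has no $f(d)N^{o(d)}$ algorithm (see Chapters 13 and 14 of [Cygan et al. 2015]).

We build $d$ tracks, each carrying a value that can only decrease. As in [Lokshtanov et al. 2018], we repeat the tests often enough that all values are constant during one full round. Let $\theta:=dpm$, and extend the sets periodically by $A_{t+m}:=A_t$.

*The tree.* A *comb* is a path $u_0u_1\dots u_p$ with leaves $z_1,\dots,z_p$, its *teeth*, where $z_j$ is adjacent to $u_{j-1}$. Take a path $x_0x_1\dots x_{\theta+1}$, and attach leaves $g_1,\dots,g_d$ to $x_{\theta+1}$. For each $t\in[\theta]$, attach a node $x'_t$ to $x_t$. For each $i\in[d]$ and $t\in[\theta]$, add two *$(i,t)$-combs*: a *plain* one with $u_0=x_t$, and a *marked* one with $u_0=x'_t$.

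*The links.* Let $\mu:=d(\theta+1)+1$. For $t\le\theta$, the *$(i,t,j)$-targets* are the node $u_j$ of the plain $(i,t)$-comb and, if $j\in A_t$, also the node $u_j$ of the marked one. The only $(i,\theta+1,j)$-target is $g_i$. There are three types of links.

- The link $x_0x_{\theta+1}$ has cost $0$.
- Each comb has *short links* $z_ju_j$, for $j\in[p]$, of cost $\mu$.
- There are *long links* of track $i\in[d]$, layer $t\in[\theta+1]$ and value $j\in[p]$. For $t=1$, they join $x_0$ to each $(i,1,j)$-target, at cost $1$. For $t>1$, they join the tooth $z_j$ of each $(i,t-1)$-comb to each $(i,t,j)$-target, at cost $\mu+1$.

Suppose that $w$ is $x_t$ or lies in a subtree attached to $x_t$. A link whose path contains $w$ is $x_0x_{\theta+1}$, a short link of some $(i,t)$-comb, or a long link of layer $t$ or $t+1$. A root set for these links consists of $x_0$, the leaves $g_i$, and the nodes $u_p$ of all $(i,t)$-combs and $(i,t+1)$-combs. Hence $\lambda\le5d+1$.

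Let $\Theta$ be the number of teeth. We show that a hitting set of size at most $d$ exists if and only if there is a solution of cost at most $\mu\Theta+d(\theta+1)$.

Let $\{j_1,\dots,j_d\}$ be a hitting set, with repetitions allowed. In track $i$, take one long link of value $j_i$ in each layer. At step $t$, let these links enter and leave the marked $(i,t)$-comb if $j_i\in A_t$, and the plain one otherwise. Add $x_0x_{\theta+1}$ and the short links of all unused teeth. In a visited comb, the entering link covers $u_{j_i-1}u_{j_i}$. Each edge $x_tx'_t$ is covered because some $j_i$ lies in $A_t$. The other edges are clearly covered, and the cost equals the bound.

Conversely, let $F$ be a solution within the bound. Every tooth needs a link, and no link joins two teeth. By the choice of $\mu$, each tooth has exactly one link of $F$, and $F$ has at most $d(\theta+1)$ long links. We claim:

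$$\text{if }F\text{ has a long link at a tooth }z_j,\text{ then it has one at a node }u_{j'},\ j'\ge j,\text{ of the same comb.}\tag{6}$$

It suffices to consider the largest such $j$ in the comb. The edge $u_{j-1}u_j$ can be covered only by $z_ju_j$, by a long link at a later tooth, or by a long link at some $u_{j'}$ with $j'\ge j$. The first is excluded because $z_j$ has only one link, and the second by the choice of $j$. This proves (6).

Starting from the link at $g_i$ and applying (6), we find a link of track $i$ in every layer. By the count above, there is exactly one. By (6) again, its value $j(i,t)$ is nonincreasing in $t$.

The values change at most $d(p-1)$ times in total. So, among the $dp$ consecutive blocks of $m$ steps in $[\theta]$, there is one in which every track has a constant value. For each $t$ in this block, the edge $x_tx'_t$ is covered by a long link with an end in some marked $(i,t)$-comb. By (6), the link of track $i$ and layer $t$ ends in that comb, so $j(i,t)\in A_t$. The $d$ constant values therefore form a hitting set.

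(b) We use a matching construction in the style of [Frederickson and Ja'Ja' 1981]. Take a 3-CNF formula in which every variable occurs, but at most once in each clause. The tree has a center $o$ with one neighbor for each clause. Each occurrence of a variable has two leaves attached to its clause node, and each variable has two leaves of its own attached to $o$.

For each variable, add an even cycle of unit-cost links. The cycle visits one of the variable's own leaves, then the leaf pairs of its positive occurrences, then its other own leaf, and finally the leaf pairs of its negative occurrences.

A solution with half as many links as there are leaves must choose one of the two perfect matchings of each cycle. One matching, read as *true*, pairs the two leaves of every negative occurrence and of no positive occurrence. The other does the opposite. The edge from $o$ to a clause node is covered exactly when some occurrence in that clause is unpaired, that is, when its literal is true. So such a solution exists if and only if the formula is satisfiable.

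Here $k\le n$, and $n$ is linear in the number of clauses. The bound follows from the Sparsification Lemma [Impagliazzo et al. 2001]. ∎

In the solution built from a hitting set in part (a), each node lies on at most $3d+1$ link paths. Hence finding a cheapest $s$-thin solution of WTAP, with thinness as defined by [Traub and Zenklusen 2021], is W[2]-hard with respect to $s$.

## 6. Conclusion

Tree augmentation is fixed-parameter tractable in the number of roots, and becomes W[2]-hard when the roots may vary from node to node. We have not optimized the constants in Theorem 1. It would be interesting to reach time $3^kN^{O(1)}$, matching the bound known for $k$ leaves, or a near-linear running time for each fixed $k$. We also do not know whether the convex hull of the solutions has an extended formulation of size $f(k)N^{O(1)}$.

## References

Angelidakis, H., Hyatt-Denesik, D., and Sanità, L. (2023). Node connectivity augmentation via iterative randomized rounding. *Math. Program.*, 199(1-2):995–1031.

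Azevedo, G. M. de and Wakabayashi, Y. An efficient algorithm to add up-links to a rooted tree to obtain a minimum cost 2-connected graph. Instituto de Matemática e Estatística, Universidade de São Paulo.

Basavaraju, M., Fomin, F. V., Golovach, P., Misra, P., Ramanujan, M. S., and Saurabh, S. (2014). Parameterized algorithms to preserve connectivity. In *Proceedings of ICALP 2014*, pages 800–811. Springer.

Bodlaender, H. L., Cygan, M., Kratsch, S., and Nederlof, J. (2015). Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Inform. and Comput.*, 243:86–111. Preliminary version: arXiv:1211.1505.

Cecchetto, F., Traub, V., and Zenklusen, R. (2021). Bridging the gap between tree and connectivity augmentation: unified and stronger approaches. In *Proceedings of STOC 2021*, pages 370–383. ACM.

Cygan, M., Fomin, F. V., Kowalik, Ł., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M., and Saurabh, S. (2015). *Parameterized Algorithms*. Springer.

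Eswaran, K. P. and Tarjan, R. E. (1976). Augmentation problems. *SIAM J. Comput.*, 5(4):653–665.

Fiorini, S., Groß, M., Könemann, J., and Sanità, L. (2018). Approximating weighted tree augmentation via Chvátal-Gomory cuts. In *Proceedings of SODA 2018*, pages 817–831. SIAM.

Frederickson, G. N. and Ja'Ja', J. (1981). Approximation algorithms for several graph augmentation problems. *SIAM J. Comput.*, 10(2):270–283.

Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 63(4):512–530.

Koana, T. and Kumabe, S. (2026). A single-exponential FPT algorithm for 2-vertex-connectivity augmentation. arXiv:2608.03830.

Korhonen, T. and Thorup, M. (2026). Connectivity augmentation is fixed-parameter tractable. arXiv:2605.11757.

Lokshtanov, D., Marx, D., and Saurabh, S. (2018). Known algorithms on graphs of bounded treewidth are probably optimal. *ACM Trans. Algorithms*, 14(2).

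Marx, D. and Végh, L. A. (2015). Fixed-parameter algorithms for minimum-cost edge-connectivity augmentation. *ACM Trans. Algorithms*, 11(4).

Neuwohner, M., Silina, O., and Zlatin, M. (2025). A better-than-2 approximation for the directed tree augmentation problem. arXiv:2511.06162.

Nutov, Z. (2021). 2-node-connectivity network design. In *Approximation and Online Algorithms*, volume 12806 of *Lecture Notes in Comput. Sci.*, pages 220–235. Springer.

Nutov, Z. (2024). Parameterized algorithms for node connectivity augmentation problems. In *Proceedings of ESA 2024*, volume 308 of *LIPIcs*, article 92.

Traub, V. and Zenklusen, R. (2021). A better-than-2 approximation for weighted tree augmentation. In *Proceedings of FOCS 2021*, pages 1–12. IEEE.
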